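# A short proof of a corrected restricted isometry bound for learning in wireless networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Levorato, Mitra and Goldsmith asserts that $R(I-\gamma P)$ has the restricted isometry property (RIP) with high probability, where $R$ is a $K\times n$ random sign matrix and $P$ is the transition matrix of a concatenation of counters and random walks. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. If $I-\gamma P$ has isometry constant at most $\delta/4$ on $S$-sparse vectors, then $K=O(\delta^{-2}S\log n)$ observations give the RIP with constant $\delta$, with failure probability exponentially small in $K$. A hypothesis of this kind is necessary. It holds for concatenations of sufficiently many sub-chains if no forward counter has more than 11 states. The proof uses one scalar exponential moment and the volume of a half-ball.

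## Introduction

The Markov chains that describe wireless protocols have so many states that their cost-to-go functions are hard to learn. Levorato et al. [1] proposed to recover these functions from a few random combinations of the Bellman equations. Their main guarantee [1, Theorem 2] is that the resulting matrix $R(I-\gamma P)$ satisfies the RIP.

That theorem cannot be proved as printed. Its condition on the number of observations is too weak, and for some of the chains it covers, the probability of the RIP tends to zero as observations are added. We therefore correct it before proving it.

This article makes three contributions: 1) we prove the bound, with the constants of [1], under a corrected sample-size condition and the hypothesis that $I-\gamma P$ is nearly isometric on sparse vectors; 2) we verify that hypothesis for concatenations of many sub-chains with short forward counters, and for arbitrary concatenations outside a fraction of the states that is exponentially small in the number of sub-chains; 3) we show that neither correction can be omitted.

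The argument in [1] adapts that of Haupt et al. [2]. It estimates the entries of a Gram matrix with McDiarmid's inequality and then applies Gershgorin's theorem. The closest valid result we know is due to Rauhut et al. [3], who bound the isometry constants of a random matrix times a fixed dictionary. The order $S\log n$ already follows from their work, and we do not claim it as new. Their proof follows Baraniuk et al. [4]. It takes a concentration inequality for one vector, constructs and counts a net of the sphere, and passes from the net to the whole sphere. The concentration inequality itself is usually proved by separate arguments for its two tails [5,6]. Zhivotovskiy [7, Section 2.1] avoids nets by applying the variational formula for relative entropy to pairs of small balls inside larger ones.

In contrast, our proof needs no separate lower-tail estimate, no net and no entropy formula. The moments of the distortion are nonnegative, so one computation controls both tails. A quadratic form is at least half its maximum modulus on two explicit half-balls, so one random test vector controls a subspace.

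These steps have antecedents. The nonnegativity of the moments appears in Skorski and Temperoni [8]. Linearizing a square with a Gaussian variable is classical (see, e.g., [9]). The half-ball step is an elementary relative of the argument in [7] and of norm estimation by random test vectors [10].

Section 'System model and problem formulation' fixes notation and recalls the claim of [1]. Section 'Structure of the graph' bounds the column norms of $P$. Section 'Performance bounds' states the results. The main proof is in Appendix 1, and the limits of the result are proved in Appendix 2.

## System model and problem formulation

Let $P$ be a transition matrix on $n\ge3$ states, with columns $p_1,\dots,p_n$. Fix $\gamma,\delta\in(0,1)$ and an integer $1\le S\le n$, and put $B=I-\gamma P$. As in [1, Appendix 2], $R$ is a $K\times n$ matrix with independent entries, uniform on $\{\pm K^{-1/2}\}$. Norms are Euclidean and logarithms are natural. A vector is *$S$-sparse* if it has at most $S$ nonzero entries.

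**Definition 1.** A matrix $A$ satisfies $\mathrm{RIP}(S,\delta)$ if, for every $S$-sparse $x$,

$$\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2. \tag{1}$$

For the chains described in the next section, Theorem 2 of [1] claims that

$$\Pr\big(RB\text{ fails }\mathrm{RIP}(S,\delta)\big)\le e^{-c_1K/S^2}
\quad\text{if}\quad
K^2\ge\frac{192\,S^2\log n}{\delta^2-64c_1}. \tag{2}$$

Two features of this statement appear to be misprints. It requires $c_1\ge\delta^2/64$, although its proof asks for a positive denominator. Also, Equation (60) of [1] and the discussion after the theorem point to an additional factor $n$:

$$K^2\ge\frac{192\,nS^2\log n}{\delta^2-64c_1}. \tag{3}$$

A more serious problem remains after these are repaired. The mean of $\|RBx\|^2$ is $\|Bx\|^2$, so the outcome depends on the deterministic quantity

$$\beta=\max\big\{\big|\|Bx\|^2-1\big| : x\text{ is }S\text{-sparse},\ \|x\|=1\big\}.$$

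Equations (52)–(54) of [1] treat $B^TB$ as close to the identity by substituting averages over columns for individual entries. Such averages do not control $\beta$.

## Structure of the graph

A *sub-chain* on $\{1,\dots,N\}$ moves from each state to a uniformly chosen successor. Write $\rho$ for the largest column norm of a transition matrix. There are three types of sub-chain.

- **Forward counter** ($N\ge3$). The successors of $i$ are the states in $\{1,2,i,i+1\}$, as in [1, Equation (17)]. The first two columns have the largest norm, and
$$\rho^2=\frac14+\frac29+\frac{N-3}{16}. \tag{4}$$
This equals $35/36$ for $N=11$ and $149/144$ for $N=12$.
- **Backward counter** ($N\ge2$). The successors of $i\ge2$ are $i-1$ and $i$, and every state is a successor of state 1.ᵃ Thus $\rho^2\le1/2+1/N^2\le3/4$.
- **Random walk** ($1\le\ell<N$). The successors of $i$ are the states $j$ with $|i-j|\le\ell$. A column has at most $2\ell+1$ nonzero entries, each at most $1/(\ell+1)$. Thus $\rho^2\le(2\ell+1)/(\ell+1)^2\le3/4$.

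A *concatenation* of $D$ sub-chains has transition matrix $P=P_1\otimes\cdots\otimes P_D$, as in [1, Equation (13)]. Column norms multiply under tensor products, so

$$\rho(P)=\prod_{d=1}^D\rho(P_d). \tag{5}$$

Every state of a sub-chain has at least two successors. Hence the entries of $P$ are at most $2^{-D}$. Since they sum to $n$,

$$\sum_{i=1}^n\|p_i\|^2\le 2^{-D}n. \tag{6}$$

## Performance bounds

### Minimum number of observations

The corrected theorem is the following.

**Theorem 1.** *Let $0<c_1<\delta^2/64$ and*

$$K\ge\frac{192\,S\log n}{\delta^2-64c_1}. \tag{7}$$

*For every transition matrix $P$, with probability at least $1-e^{-c_1K}$,*

$$\big|\|RBx\|^2-\|Bx\|^2\big|\le\tfrac35\delta\,\|Bx\|^2\quad\text{for all $S$-sparse }x. \tag{8}$$

*If moreover $\beta\le\delta/4$, then*

$$\Pr\big(RB\text{ fails }\mathrm{RIP}(S,\delta)\big)\le e^{-c_1K}\le e^{-c_1K/S^2}. \tag{9}$$

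Appendix 1 contains the proof.ᵇ

In the compressive range $K\le n$, condition (3) implies (7), because $K\ge K^2/n$. So when $\beta\le\delta/4$, Theorem 1 gives the intended bound of [1] throughout that range, with the same constants. For fixed $\delta$ and $c_1$, it requires order $S\log n$ observations in place of the order $S^2\sqrt{n\log n}$ announced there.

We now apply the theorem to concatenations. Call state $i$ *heavy* if $\gamma\sqrt S\,\|p_i\|>\delta/9$.

**Corollary 1.** *Let $P$ be a concatenation of $D$ sub-chains, let $0<c_1<\delta^2/64$, and assume (7). With probability at least $1-e^{-c_1K}$, the matrix $A=RB$ satisfies (1) for all $S$-sparse $x$ that vanish on the heavy states. Furthermore:*

*(a) The fraction of heavy states is at most $81S\,2^{-D}/\delta^2$.*

*(b) If every forward counter has at most 11 states and $D\ge36\log(81S/\delta^2)$, then no state is heavy, $\beta\le\delta/4$, and (9) holds.*

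*Proof.* Let $x$ be an $S$-sparse unit vector that vanishes on the heavy states. Since $\sum_i|x_i|\le\sqrt S$, we have $\gamma\|Px\|\le\gamma\sum_i|x_i|\|p_i\|\le\delta/9$. Therefore

$$\big|\|Bx\|^2-1\big|\le\frac{2\delta}9+\frac{\delta^2}{81}\le\frac\delta4.$$

On the event (8), it follows that $|\|RBx\|^2-1|\le\frac14\delta+\frac35\delta\cdot\frac54=\delta$.

A heavy state has $\|p_i\|^2>\delta^2/(81S)$, so (6) gives (a). Under the assumptions of (b), Equation (5) gives $\rho(P)^2\le(35/36)^D\le e^{-D/36}\le\delta^2/(81S)$. ∎

Part (a) is a valid form of the averaging argument of [1], and it places no restriction on the lengths of the sub-chains.

### Necessity of the corrections

The next result shows that the threshold for the RIP, as $K\to\infty$, is $\beta=\delta$. It also recalls a standard packing bound.

**Theorem 2.**

*(a) If $\beta<\delta$, then $RB$ fails $\mathrm{RIP}(S,\delta)$ with probability at most $2(4n)^Se^{-K(\delta-\beta)^2/96}$.*

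*(b) If $\beta>\delta$, then $RB$ satisfies $\mathrm{RIP}(S,\delta)$ with probability at most $2e^{-K\eta^2/8}$, where $\eta=(\beta-\delta)/(1+\beta)$.*

*(c) If $n>4^K$, then no real $K\times n$ matrix satisfies $\mathrm{RIP}(2,1/2)$.*

The proof is given in Appendix 2. The theorem refutes (2) in two independent ways.

First, fix $\gamma,\delta,S$ and $0<c_1<\delta^2/64$. Take one forward counter with $N\to\infty$, or a concatenation of $D\to\infty$ forward counters with 12 states each. By (4) and (5), $\rho(P)\to\infty$. Eventually some column of $B$ has norm at least $\gamma\rho(P)-1\ge2$, so $\beta\ge3$. By (b), the RIP then has probability at most $2e^{-K/32}$ for every $K$. Yet for large $n$ the choice $K=n$ meets both the condition in (2) and condition (3), and the claimed probability tends to one. This also shows that 11 cannot be replaced by 12 in Corollary 1(b).

Second, take $S=2$ and $\delta=1/2$, with $c_1$ fixed. The condition in (2) permits $K=O(\sqrt{\log n})$. For such $K$ and large $n$, part (c) shows that the RIP fails with probability one, whatever $P$ is.

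If $c_1>\delta^2/64$, as printed, the condition in (2) is vacuous and both counterexamples still apply.

## Conclusions

The restricted isometry theorem of [1] needs a corrected sample size and a hypothesis on $I-\gamma P$. With these corrections it follows from two elementary lemmas. The obstruction in the chains of [1] comes from the reset states of long forward counters, whose large columns are hidden by averaging.

## Endnotes

ᵃ No matrix is displayed for the backward counter in [1]. We use the usual backoff counter. This choice affects only Corollary 1.

ᵇ The proof of (8) uses only that $B$ is a fixed matrix with $n$ columns. Hence (8) also holds when the rows of $B$ at unvisited states are set to zero, provided the sample path is independent of $R$.

## Appendix 1

### Proof of Theorem 1

Define the random quadratic form $q(u)=\|Ru\|^2-\|u\|^2$. We bound it first at one vector and then on a subspace.

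**Lemma 1.** *If $\|u\|\le1$ and $\eta>0$, then*

$$\Pr\big(|q(u)|\ge\eta\big)\le2\exp\Big(-\frac{K\eta^2}{4+4\eta}\Big).$$

*Proof.* By scaling and by symmetry of the signs, we may assume that $\|u\|=1$ and all $u_i\ge0$. Let $X=\sum_iu_i\sigma_i$, with independent uniform signs $\sigma_i$. Then $Kq(u)$ is a sum of $K$ independent copies of

$$Y=X^2-1=\sum_{i\ne j}u_iu_j\sigma_i\sigma_j.$$

Every product of signs has mean 0 or 1, so all moments of $Y$ are nonnegative. Hence $Ee^{-tY}\le Ee^{tY}$ for $t\ge0$.

Let $g$ be an independent standard Gaussian and let $0\le t<1/2$. Since $\cosh s\le e^{s^2/2}$,

$$Ee^{tX^2}=Ee^{\sqrt{2t}\,gX}=E\prod_i\cosh(\sqrt{2t}\,gu_i)\le Ee^{tg^2}=(1-2t)^{-1/2}.$$

Consequently

$$\log Ee^{\pm tY}\le-t-\tfrac12\log(1-2t)=\sum_{m\ge2}\frac{(2t)^m}{2m}\le\frac{t^2}{1-2t}.$$

By Markov's inequality, each tail has probability at most $\exp\big(-Kt\eta+Kt^2/(1-2t)\big)$. Take $t=\eta/(2+2\eta)$. ∎

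**Lemma 2.** *Let $U$ be the unit ball of a subspace $V\subseteq\mathbb R^n$ of dimension at most $S$. For $\varepsilon>0$,*

$$\Pr\Big(\max_U|q|\ge\varepsilon\Big)\le4^S\sup_{u\in U}\Pr\big(|q(u)|\ge\varepsilon/2\big).$$

*Proof.* Fix an $R$ for which $\lambda=\max_U|q|\ge\varepsilon$. Replacing $q$ by $-q$ if necessary, the symmetric operator representing $q$ on $V$ has a unit eigenvector $v$ with eigenvalue $\lambda$. For every $w\in U$ with $\langle v,w\rangle\ge0$,

$$q\Big(\frac{3v+w}4\Big)=\frac{9\lambda+6\lambda\langle v,w\rangle+q(w)}{16}\ge\frac\lambda2.$$

The points $\pm(3v+w)/4$ form two disjoint half-balls of radius $1/4$ inside $U$. So for this $R$, a uniformly random $z\in U$ satisfies $|q(z)|\ge\varepsilon/2$ with probability at least $4^{-S}$. Taking $z$ independent of $R$ and averaging over $R$ gives

$$4^{-S}\Pr\Big(\max_U|q|\ge\varepsilon\Big)\le\Pr\big(|q(z)|\ge\varepsilon/2\big)\le\sup_{u\in U}\Pr\big(|q(u)|\ge\varepsilon/2\big).\qquad∎$$

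The vectors $Bx$ with $x$ $S$-sparse lie in $\binom nS\le n^S$ subspaces of dimension at most $S$. The two lemmas and a union bound give

$$\Pr\big(|q(Bx)|>\varepsilon\|Bx\|^2\text{ for some $S$-sparse }x\big)\le2(4n)^S\exp\Big(-\frac{K\varepsilon^2}{16+8\varepsilon}\Big). \tag{10}$$

Take $\varepsilon=3\delta/5$. Then $\varepsilon^2/(16+8\varepsilon)\ge9\delta^2/520\ge\delta^2/64$. Also $2(4n)^S\le n^{3S}$, because $n\ge3$. By (7), the right side of (10) is at most

$$\exp\big(3S\log n-K\delta^2/64\big)\le e^{-c_1K}.$$

This proves (8). If $\beta\le\delta/4$, then on the event (8) every $S$-sparse unit vector satisfies

$$\big|\|RBx\|^2-1\big|\le\beta+\tfrac35\delta(1+\beta)\le\delta,$$

which proves (9). ∎

## Appendix 2

### Proof of Theorem 2

(a) Apply (10) with $\varepsilon=(\delta-\beta)/2$. Then $\beta+\varepsilon(1+\beta)\le\delta$ and $16+8\varepsilon\le24$.

(b) Let $x$ attain the maximum defining $\beta$, and put $u=Bx/\sqrt{1+\beta}$, so that $\|u\|\le1$. If $RB$ satisfies $\mathrm{RIP}(S,\delta)$, then $|q(Bx)|\ge\beta-\delta$, that is, $|q(u)|\ge\eta$. Apply Lemma 1 and use $\eta<1$.

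(c) The columns of a matrix satisfying $\mathrm{RIP}(2,1/2)$ have norms at most $\sqrt{3/2}$ and mutual distances at least 1. The $n$ open balls of radius $1/2$ around them are disjoint and lie in a ball of radius 2 in $\mathbb R^K$. Comparing volumes gives $n\le4^K$. ∎
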